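# The Iteration Complexity of Non-Crossing Price Ascent in Linear Arrow-Debreu Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative combinatorial algorithms for linear Arrow-Debreu markets share one step. They compute a balanced flow and raise the prices of the goods demanded by the agents whose surplus exceeds a threshold. The step is *non-crossing*: an agent that loses surplus never drops below a spending agent that started under the threshold. We ask how many such steps are needed, starting from unit prices, if threshold and step length may be chosen freely.

Consider irreducible markets with $n$ agents, $m$ goods, integral utilities at most $U$ and integral endowments at most $W$, and let $k=\min(n,m)$. We show that $O(nk^3\log(nmUW))$ steps, followed by one linear program, determine equilibrium prices. For $k\ge16$ and $U\ge2$ we give a market on which every non-crossing algorithm needs $\Omega(nk^3\log U)$ steps, even if it knows the equilibrium. The bounds match when $nmW\le U^{O(1)}$. If the surplus is balanced over the goods instead of the agents, both bounds hold with $mk^3$ in place of $nk^3$. Hence $O(k^4\log(nmUW))$ iterations suffice, compared with the $O(n^3\max(n,m)\log(nmUW))$ of Chaudhury and Mehlhorn. We also show that the algorithm of Duan and Mehlhorn can take $\Omega(n^5\log U)$ iterations for $U\ge n$, matching its upper bound. All bounds count iterations in exact arithmetic.

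## 1 Introduction

A linear Arrow-Debreu market has agents $B=\{b_1,\dots,b_n\}$ and divisible goods $G=\{g_1,\dots,g_m\}$. Agent $b_i$ owns $w_{ij}\in\{0,\dots,W\}$ units of $g_j$ and has utility $u_{ij}\in\{0,\dots,U\}$ per unit of it. We say that $b_i$ *likes* $g_j$ if $u_{ij}>0$. At positive prices $p$, the *budget* of $b_i$ is $\sum_j w_{ij}p_j$, the *value* of $g_j$ is $\sum_i w_{ij}p_j$, and the *bang-per-buck* of $b_i$ is $\alpha_i=\max_j u_{ij}/p_j$. The prices are *equilibrium prices* if there are payments $f_{ij}\ge0$ such that:

a) every good receives its value;

b) every agent pays its budget;

c) $f_{ij}>0$ only if $u_{ij}/p_j=\alpha_i$.

We assume that every agent owns something and likes something, and that every good is owned and liked by somebody. We also assume that the market is *irreducible*: every nonempty proper subset of the agents likes a good that is partly owned outside the subset. In the *special case*, $n=m$ and $w$ is the identity matrix. Throughout,
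$$k=\min(n,m),\qquad Z=2nmUW,\qquad a^+=\max(a,0).$$

Eaves [6] gave a finite algorithm for finding an equilibrium, and Jain [9] and Ye [11] gave polynomial algorithms based on convex programming. The combinatorial algorithms build on the balanced flows of Devanur et al. [3]. For the special case, Duan and Mehlhorn [5] need $O(n^5\log(nU))$ iterations, and Duan, Garg and Mehlhorn [4] need $O(n^4\log(nU))$. Chaudhury and Mehlhorn [2] solve general markets in $O(n^3\max(n,m)\log Z)$ iterations. Bei, Garg and Hoefer [1] balance the excess demand of the goods instead of the surplus of the agents, and they raise prices until two surpluses meet. Garg and Végh [8] obtain a strongly polynomial algorithm by alternating balanced-flow iterations with a different subroutine that resets the prices.

Chaudhury and Mehlhorn also prove lower bounds: $\Omega(n^4\log U)$ iterations for the algorithm in [4], and $\tilde\Omega(n^{4+1/3}\log U)$ for the one in [5]. Both proofs rest on the cap $x_{\max}$ that these algorithms put on a price update. Some prices must become exponentially large, and the cap lets them grow by a factor of only $1+O(1/n^3)$ at a time. Such an argument says nothing about an algorithm without the cap. So is $n^4\log U$ the cost of the method, or only of its parameters?

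**Our Contribution:** We define *non-crossing algorithms* (Definition 2). They keep the basic step of [2, 4, 5], but choose the surplus threshold and the step length by any means.

1. Section 2 gives a non-crossing algorithm without a cap on the price update. It needs $O(nk^3\log Z)$ iterations when it balances agents and $O(mk^3\log Z)$ when it balances goods. Balancing the smaller side gives $O(k^4\log Z)$, so the larger side enters only through the logarithm. The analysis uses a logarithmic potential in place of the 2-norm.
2. Section 3 shows that every non-crossing algorithm needs $\Omega(nk^3\log U)$ and $\Omega(mk^3\log U)$ iterations, respectively, for $k\ge16$ and $U\ge2$. These iterations pass before the total surplus decreases at all. For $n=m$ the instances belong to the special case. Hence the bound of [4] is optimal among non-crossing algorithms for $U\ge n$.
3. Section 4 gives instances with $U\ge n$ on which the algorithm in [5] takes $\Omega(n^5\log U)$ iterations. This closes the gap left in [2].

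An iteration consists of one balancing computation and one price update. We assume exact arithmetic and make no claim about bit complexity. Our final rounding solves a linear program. The lower bound in Section 3 does not cover steps that overshoot the balance point, or price resets as in [8].

## 2 Determining equilibrium prices with long steps

### 2.1 The Algorithm

Algorithm 1 is stated at the end of this subsection. It has an agent-side and a goods-side version, which we treat together.

**Equality Edges:** A pair $(b_i,g_j)$ is an *equality edge* at prices $p$ if $u_{ij}/p_j=\alpha_i$. For $A\subseteq B$, let $\Gamma(A)$ be the set of goods joined to $A$ by equality edges. All payments are nonnegative and use equality edges only. A good is *sold out* if it receives at least its value. A *flow* is a matrix of payments in which no agent exceeds its budget and no good receives more than its value.

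**States and Surpluses:** Each side has $\nu$ *members*. Member $i$ has a *surplus* $r_i\ge0$ and a *size* $z_i$.

| | agent side | goods side |
|---|---|---|
| state | a flow | payments that exhaust every budget |
| members | the agents, $\nu=n$ | the goods, $\nu=m$ |
| surplus | unspent budget | $(\text{amount received}-\text{value})^+$ |
| size | budget | price |
| active members | agents that pay something | all goods |

The budgets and the values have the same sum. So on both sides the total surplus $\|r\|_1$ equals the total unsold value. Scaling down the payments to overpaid goods turns a goods-side state into a flow with the same total surplus and the same sold-out goods.

**Balanced States:** A state is *balanced* if it minimizes $\|r\|_2$ at the given prices. By convexity, all balanced states have the same surplus vector. They can be computed in polynomial time [1, 3]. For a balanced state and $\theta\ge0$, let $S_\theta$ be the set of active members with surplus greater than $\theta$. The following facts are essentially known [3, 4, 5, 7], and we prove them in the form we need.

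**Lemma 1.** *Let $f$ be balanced with surplus $r$, let $f'$ be any state at the same prices with surplus $r'$, and let $\theta\ge0$.*

- *(a) Agent side: if $r_i>\theta$, the goods in $\Gamma(\{b_i\})$ are sold out, and only agents in $S_\theta$ pay for them. Goods side: if an agent pays for a good in $S_\theta$, all its equality edges end in $S_\theta$.*
- *(b) The active members have at most $k$ distinct positive surpluses. If $r\ne0$, the maximum surplus is one of them.*
- *(c) $\sum_i(r_i-\theta)^+\le\sum_i(r'_i-\theta)^+$.*
- *(d) Some balanced state sells out every good that $f'$ sells out.*

*Proof.* (a) On the agent side, an agent with positive surplus could otherwise buy a little of an unsold good, or take over a small payment from an agent of smaller surplus. On the goods side, an agent could move a small payment to a good of smaller surplus. Each change reduces $\|r\|_2$.

(b) By the same exchanges, agents paying for a common good have equal surplus on the agent side. On the goods side, goods with a common payer have equal surplus. So there are at most $\min(n,m)$ values. The second statement follows from (a) with $\theta$ just below the maximum.

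(c) On the agent side let $B_\theta=\{b_i:r_i>\theta\}$ and $G_\theta=\Gamma(B_\theta)$. On the goods side let $G_\theta=S_\theta$, and let $B_\theta$ be the agents that pay for these goods. By (a), the members with $r_i>\theta$ have total surplus equal to the budget of $B_\theta$ minus the value of $G_\theta$. All equality edges of $B_\theta$ end in $G_\theta$, so the same members have at least this much surplus in $f'$. The claim follows.

(d) On the subnetwork spanned by $B\setminus B_0$ and $G\setminus G_0$, the state $f$ is a flow that exhausts all budgets. Restrict $f'$ to this subnetwork, scale down any overpayments, and augment to a maximum flow. The result exhausts all these budgets too. It sells out every good of $G\setminus G_0$ that $f'$ sells out, because $B_0$ has no edge to such a good and augmenting paths never reduce what a good receives. Combine it with $f$ on $B_0\cup G_0$. The surplus vector is still $r$, and $G_0$ is sold out. ∎

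**Non-Crossing Steps:** A *step* starts from prices $p$ and a balanced state with surplus $r$. It chooses a threshold $\theta\ge0$ with $S=S_\theta\neq\emptyset$ and a factor $x>1$. On the goods side it multiplies the prices in $S$ by $x$. On the agent side it sets
$$p'_j=\max\Bigl(p_j,\;x\cdot\max_{b_i\in S}\frac{u_{ij}}{\alpha_i}\Bigr).\tag{1}$$
Rule (1) multiplies the prices in $\Gamma(S)$ by $x$. Any other good rises with them from the moment it gets an equality edge from $S$.

**Definition 2.** A step is *non-crossing* if there is a state at the new prices, with surplus $r'$, such that:

- **(N1)** every good whose price rose is sold out;
- **(N2)** if $i\in S$ and $r'_i<r_i$, then $r'_i\ge r'_h$ for every $h\notin S$ that was active before the step.

A *non-crossing algorithm* works on one side, starts with all prices equal to one, and changes prices only by non-crossing steps.

**Observation 3.** *In exact arithmetic, the main loops of the algorithms in [2, 4, 5] are non-crossing algorithms on the agent side.*

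*Proof.* We use the notation of these papers. They select all agents above a threshold $\theta$, and by Lemma 1(a) the neighborhood of these agents is $\Gamma(S_\theta)$. They stop no later than the first new equality edge ($x\le x_{\mathrm{eq}}$), so their update is (1). Multiplying the payments into $\Gamma(S_\theta)$ by $x$ gives a flow, because $x\le x_2$, and this flow satisfies (N1). Only type-2 agents lose surplus. The condition $x\le\min(x_{23},x_{24})$ keeps them at or above every unselected agent, except for the type-4a agents of [2, 4]. Those are inactive. ∎

Keeping the raised goods sold out is too weak a restriction to force many steps. Let $p^*$ be equilibrium prices with minimum one. As $\lambda$ grows to one, the prices $\max(1,\lambda p_j^*)$ reach $p^*$ in at most $m-1$ common-factor updates. All the while, $\lambda$ times the equilibrium payments sell out the raised goods.

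**The Sweep:** Our algorithm increases $x$ continuously from one and adjusts the state as it goes. The set $S$ and the word "active" always refer to the start of the iteration.

On the agent side, let $T=\Gamma(S)$. The prices in $T$ and the payments into $T$ grow in proportion to $x$. When an agent $b_i\in S$ gets an equality edge to a good $g_j\notin T$, the growth pauses. The agent continuously buys the unsold part of $g_j$ and then takes over the payments of the other agents for $g_j$. Once it pays for all of $g_j$, the good joins $T$ and the growth resumes. Garg and Végh [8] absorb goods in a similar way.

On the goods side, the prices in $S$ grow in proportion to $x$, and every agent scales its payments in proportion to its budget. When an agent that pays for goods in $S$ gets an equality edge to a good outside $S$, the growth pauses. The agent continuously moves all its payments to that good, and then the growth resumes.

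The values of $x$ at which pauses occur can be computed in advance, and between pauses all payments and budgets are linear in $x$. There are at most $m$ pauses on the agent side and at most $n$ on the goods side.

> **Algorithm 1.**
> 1. Set $p_j\gets1$ for all $j$ and $\varepsilon\gets Z^{-5k}$. Compute a balanced state.
> 2. **While** $\|r\|_1\ge\varepsilon$:
>    - Let $\Delta=\max_i r_i$. Cut $[\Delta/2,\Delta]$ at the surpluses of the active members. Let $\theta$ be the midpoint of a longest piece, and let $S=S_\theta$.
>    - Sweep until an active member has surplus $\theta$ or some member has surplus $2\Delta$.
>    - Pass to a balanced state that keeps the sold-out goods sold out (Lemma 1(d)).
> 3. Extract equilibrium prices (Lemma 7).

By Lemma 1(b) there are at most $k$ pieces. So at the start of an iteration
$$\Bigl[\theta-\tfrac{\Delta}{4k},\,\theta+\tfrac{\Delta}{4k}\Bigr]\subseteq\Bigl[\tfrac\Delta2,\Delta\Bigr]\quad\text{and}\quad|r_i-\theta|\ge\tfrac{\Delta}{4k}\ \text{ for every active }i.\tag{2}$$

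### 2.2 Analysis of the Algorithm

The difficulty is that a member of $S$ can gain surplus. We charge such a gain to the growth of that member's size. On the goods side, part (c) below corresponds to [1, Claim 2.4].

**Lemma 4.** *Throughout a sweep the payments form a state, and the following hold.*

- *(a) Sold-out goods stay sold out, only sold-out goods rise in price, and $\|r\|_1$ does not increase.*
- *(b) No surplus outside $S$ decreases.*
- *(c) If $i\in S$ or $i$ is inactive, then $r_i/z_i$ does not increase.*
- *(d) Members of $S$ have surplus at least $\theta$, and the other active members have surplus at most $\theta$.*

*In particular, each iteration is a non-crossing step.*

*Proof.* Part (d) follows from the stopping rule and continuity.

Call the goods in $T$ (agent side) or in $S$ (goods side) *rising*. By Lemma 1(a) and the pauses, while $x$ grows each agent pays only for rising goods or only for other goods. An agent of the first kind keeps its equality edges to rising goods until the next pause. An agent of the second kind keeps the edges that it uses, because their prices are fixed and no price falls.

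Rising goods are sold out, by construction on the agent side and by (d) on the goods side. Every other good has a fixed price and never receives less than before. This gives (a), and (b) on the goods side. On the agent side, agents outside $S$ gain budget and lose payments, which gives (b). Together with (d), this shows that no budget is exceeded.

When $x$ grows by some factor, every budget grows by at most that factor. On the agent side, the spending of an agent in $S$ grows by exactly that factor, and it does not fall during a pause. So the unspent fraction of its budget does not increase. For an inactive agent this fraction stays one. On the goods side, the amount received by a good in $S$ grows by at most the factor by which its price grows, and it does not grow during a pause. This proves (c). ∎

By Lemma 4(a) and Lemma 1(c), (d), two invariants hold throughout the algorithm. Every good of price greater than one is sold out. The total surplus never increases, and so it is at most $nmW$.

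#### 2.2.1 A Bound on the Prices

We adapt the gap argument of [2, 5] so that the exponent depends only on $k$.

**Lemma 5.** *During every sweep, all prices are at most $Z^{2k}$ and all sizes lie in $[1,Z^{3k}]$. In particular, every sweep stops.*

*Proof.* We may assume that the state is a flow. The total surplus is positive, so some good is not sold out and has price one.

Let $a<a'$ be consecutive values among the prices. Let $H$ be the goods of price at least $a'$, and let $A$ be the agents that pay for goods in $H$. The set $A$ is nonempty since $H$ is sold out. If an agent in $A$ likes a good outside $H$, then $a'\le Ua$. Otherwise $A\ne B$, and by irreducibility some agent outside $A$ owns part of a good in $H$. This agent has budget at least $a'$, spends at most $nmWa$, and has surplus at most $nmW$. In both cases $a'\le Za$. Hence the prices are at most $Z^{m-1}$.

The goods that one agent pays for differ in price by a factor of at most $U$. So the prices greater than one are covered by at most $n$ intervals of ratio at most $U$ whose endpoints are prices. These intervals leave at most $n$ gaps in $[1,\max_jp_j]$, each between consecutive prices. Hence the prices are also at most $(UZ)^n$. Finally, a budget is at most $mW$ times the largest price. ∎

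#### 2.2.2 The Change of the Potential in an Iteration

For $\delta>0$ let $\Phi_\delta(r)=\sum_i\varphi(r_i)$, where
$$\varphi(s)=\int_\delta^\infty\frac{(s-t)^+}{t^2}\,dt=\begin{cases}s/\delta-1-\ln(s/\delta)& s\ge\delta,\\ 0& s\le\delta.\end{cases}$$
The function $\varphi$ is convex and nondecreasing, and $0\le\Phi_\delta(r)\le\|r\|_1/\delta$.

**Lemma 6.** *Consider an iteration with $\Delta\ge2\delta$ in which each size $z_i$ grows by the factor $e^{y_i}$. The new value of $\Phi_\delta$ minus the old one is at most*
$$5\sum_iy_i-\frac1{32k^2}.$$

*Proof.* By Lemma 1(c), balancing does not increase $\Phi_\delta$. It remains to compare the surplus vectors $r$ and $r'$ before and after the sweep. Let
$$\psi(s)=\varphi(s)-\varphi(\theta)-\varphi'(\theta)(s-\theta).$$
This function is convex and has its minimum $0$ at $\theta$. For $s\ge\delta$ we have $\psi'(s)=1/\theta-1/s$, so $\psi'\le1/\theta$ everywhere. Since $\varphi'(\theta)\ge0$ and $\|r'\|_1\le\|r\|_1$,
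$$\Phi_\delta(r')-\Phi_\delta(r)\le\sum_i\bigl(\psi(r'_i)-\psi(r_i)\bigr).\tag{3}$$

We claim that the $i$-th term is at most $4y_i$. Suppose that $r'_i\le r_i$, or that $i$ is active and outside $S$. By Lemma 4(b), (d), the value $r'_i$ lies between $r_i$ and $\theta$, so the term is at most zero. In the remaining case Lemma 4(c) gives $r_i\ge e^{-y_i}r'_i$. Since $r'_i\le2\Delta\le4\theta$, the term is at most
$$\frac{r'_i-r_i}{\theta}\le\frac{r'_i}{\theta}\,(1-e^{-y_i})\le4y_i.$$

Suppose the sweep stops because an active member $i$ reaches $\theta$. On $[\Delta/2,\Delta]$ we have $\psi''(s)=1/s^2\ge1/\Delta^2$. By (2), the $i$-th term of (3) is
$$-\psi(r_i)\le-\frac1{2\Delta^2}\Bigl(\frac{\Delta}{4k}\Bigr)^2=-\frac1{32k^2},$$
and the lemma follows.

Otherwise some member $i$ reaches $2\Delta$. By Lemma 4(d) it is in $S$ or inactive, and Lemma 4(c) gives $y_i\ge\ln2$. Then (3) is at most $4\sum_hy_h\le5\sum_hy_h-\ln2$. ∎

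#### 2.2.3 Extracting the Equilibrium Prices

The rounding in [2] needs a surplus that is exponentially small in $n+m$. We show that an exponent of order $k$ is enough.

**Lemma 7.** *Let $f$ be a flow at prices $p\ge1$ with total surplus less than $Z^{-5k}$, and let $F$ be its support. Equilibrium prices can be found by solving one linear program of polynomial size that depends only on the market and on $F$.*

*Proof.* Consider the following program in prices $q$ and a number $\tau$. Minimize $\tau$ subject to:

- $q_j\ge1$ for all $j$;
- $u_{ij}q_l\ge u_{il}q_j$ for all $(b_i,g_j)\in F$ and all $l$;
- for all $A\subseteq B$, the budget of $A$ minus the value of its $F$-neighborhood, both at prices $q$, is at most $\tau$.

The case $A=\emptyset$ gives $\tau\ge0$. By the max-flow min-cut theorem, the last family says that some flow on $F$ leaves at most $\tau$ unspent. It can therefore be written compactly with flow variables. A solution with $\tau=0$ gives equilibrium prices, and $(p,\|r\|_1)$ is feasible. So it suffices to show that a positive optimum is at least $Z^{-5k}$.

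All budgets and values are at least one, so $F$ covers all agents and goods. Let a component $C$ of $F$ have $n_C$ agents and $m_C$ goods, and put $k_C=\min(n_C,m_C)\ge1$. Then $\sum_Ck_C\le k$. The constraints fix the price ratios inside $C$. We claim that these are the ratios of positive integers $c_j\le U^{4k_C-3}$.

This is clear if $m_C=1$. Otherwise take a spanning tree of $C$, and call an edge *inner* if neither end is a leaf. The sum of $\deg-1$ over the goods is $n_C-1$, so at most $2n_C-2$ edges meet goods that are not leaves. By symmetry there are at most $2k_C-2$ inner edges. Let $\Pi$ be the product of their utilities. Give a non-leaf vertex the label $\Pi$, and extend the labels along the tree by the rule $\text{label}(g_j)=u_{ij}\cdot\text{label}(b_i)$. The path to a good uses only inner edges, except perhaps the last one, which multiplies the label. So the labels of the goods are integers at most $\Pi^2U$. This proves the claim.

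Substitute $q_j=c_jt_C$ for $g_j\in C$. The program now has at most $k+1$ variables, all nonnegative, and integral data. The coefficients of $t_C$ are at most $Z^{4k_C}$ in absolute value, and those of $\tau$ at most one. Every subdeterminant of the constraint matrix is thus at most $(k+1)!\,Z^{4k}\le Z^{5k}$ in absolute value. The optimum is attained at a vertex, and Cramer's rule finishes the proof. ∎

### 2.3 Summary

**Theorem 8.** *Algorithm 1 determines equilibrium prices of an irreducible market with $O(\nu k^3\log Z)$ non-crossing steps and one linear program. Here $\nu=n$ on the agent side and $\nu=m$ on the goods side. On the smaller side the number of steps is $O(k^4\log Z)$.*

*Proof.* Split the iterations into epochs. An epoch that begins with total surplus $R$ lasts until the total surplus is at most $R/2$. There are at most $1+\log_2(nmW/\varepsilon)=O(k\log Z)$ epochs.

Within an epoch use $\delta=R/(4\nu)$. Each of its iterations has $\Delta>R/(2\nu)=2\delta$. The potential $\Phi_\delta$ is at most $4\nu$ initially and stays nonnegative. By Lemma 6 the epoch has at most $32k^2(4\nu+5Y)$ iterations, where $Y$ is the increase of $\sum_i\ln z_i$ during the epoch. By Lemma 5 these increases add up to at most $3\nu k\ln Z$. Summing over the epochs gives the bound. Lemma 7 applies to the final state, once it is turned into a flow. ∎

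## 3 A Lower Bound for All Non-Crossing Algorithms

Our instance is a path with a large reservoir at one end. All prices on the path must grow by a factor $U^{\Omega(k)}$. Raising them pushes surplus towards the reservoir, and non-crossing steps can bring it back only slowly. We measure this by comparing the amount moved with the loss of a quadratic energy. The argument is in the spirit of the cubic bound for spreading mass on a line in [10].

### 3.1 The Instance

Let $k\ge16$, $U\ge2$ and $K=\lfloor k/8\rfloor\ge2$. The market $J_{n,m}$ has *groups* $0,\dots,K$ of agents and goods, a *ladder*, and one further good $h$. All endowments are zero or one.

- **Path.** For each $v=1,\dots,K$ we create three goods and three agents. Two goods lie in group $v-1$, and each is owned by its own agent in group $v$. The third good lies in group $v$ and is owned by an agent in group $v-1$. One additional agent in group $0$ owns $h$.
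- **Ladder.** For $i=1,\dots,K$, agent $d_i$ owns good $c_i$. We write $c_{K+1}=h$.
- **Reservoir.** The remaining $n-4K-1$ agents and $m-4K-1$ goods join group $K$. These agents own these goods according to any 0/1 matrix without a zero row or column. For $n=m$ we take the identity matrix.

Agents in a group $v\ge1$ have utility $1$ for each good of their group. Agents in group $0$ have utility $U$ for each good of their group and utility $1$ for $c_1$. Agent $d_i$ has utility $U$ for $c_i$ and utility $1$ for $c_{i+1}$. All other utilities are zero. The ladder plays the role of the chain in [2] that forces exponential prices.

Draw an arc from each agent to the owners of the goods it likes. From any group, the arcs lead to every group and hence to every owner of a good in a group. From group $0$ they lead through the ladder to the owner of $h$, who is in group $0$. So $J_{n,m}$ is irreducible. For $n=m$ it belongs to the special case.

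Call prices *regular* if the goods of each group $v$ have a common price $P_v\ge1$, if $P_0<U^{K+1}$, and if $c_i$ has price $\max(1,P_0/U^i)$ for $1\le i\le K+1$. Let $\ell=\lfloor\log_UP_0\rfloor$. The equality edges at regular prices are:

- all pairs of an agent and a good in the same group;
- the edges $(d_i,c_i)$;
- for $1\le i\le\ell$, the edges to $c_i$ from its *predecessors*, that is, from $d_{i-1}$, or from the agents of group $0$ if $i=1$.

*Block* $0$ consists of group $0$ and all $d_i,c_i$ with $i\le\ell$. For $v\ge1$, block $v$ is group $v$. No equality edge leaves a block, and none ends in $h$. Let $\nu_v$ be the number of members of block $v$. On either side,
$$\nu_0=2+\ell,\qquad\nu_1=\dots=\nu_{K-1}=3,\qquad\nu_K\ge\nu-4K\ge\nu/2.$$

Put $\gamma_v=2P_{v-1}-P_v$ for $1\le v\le K$, and $\gamma_0=1$, $\gamma_{K+1}=0$. The budget of block $v$ minus the value of its goods is
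$$R_v=\gamma_v-\gamma_{v+1}.$$
Thus $\sum_vR_v=1$. Let $\rho_v=R_v/\nu_v$. Regular prices are *sorted* if $0\le\rho_0\le\rho_1\le\dots\le\rho_K$. Unit prices are sorted, with $\gamma_1=\dots=\gamma_K=1$ and $R_K=1$.

**Observation 9.** *In any state at regular prices, the members of block $v$ have total surplus at least $R_v$, with equality if the goods of the block are sold out.*

*At sorted prices, $1/2\le\gamma_v\le1$ for $1\le v\le K$. Moreover, in a balanced state every member of block $v$ is active and has surplus $\rho_v$, and all members outside the blocks have surplus zero.*

*Proof.* The first statement holds because no equality edge leaves a block.

At sorted prices $\rho_K\ge1/\nu$, so $R_K\ge1/2$. Since $\gamma_v=R_v+\dots+R_K$, we get $1/2\le\gamma_v\le1$.

By the first statement, a state with the claimed surpluses is balanced, so it suffices to construct one. This is immediate in a block $v\ge1$, which is complete bipartite and has $\rho_v\le1/2$, while all budgets are at least one. In block $0$, let the predecessors of $c_i$ pay $(\ell-i+1)\rho_0\le1$ in total for $c_i$, for each $i\le\ell$. On the agent side, $d_i$ pays the rest of the price of $c_i$. On the goods side, it pays the rest of its budget for $c_i$. Each ladder member of the block then has surplus $\rho_0$, and the remaining $2\rho_0$ can be split equally inside group $0$. For $i>\ell$, agent $d_i$ buys $c_i$. Every agent is active because its surplus is less than one. ∎

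### 3.2 Counting the Steps

**Lemma 10.** *Consider a non-crossing step from sorted prices with $P_0<U^K$. The set $S$ consists of the members of blocks $a,\dots,K$ for some $a$, and the step multiplies $P_a,\dots,P_K$ by $x$. The new prices are sorted. If $a<K$, then $x\le2$.*

*Proof.* The form of $S$ follows from Observation 9. Primes denote values after the step. For $1\le v\le K$,
$$\gamma'_v=\begin{cases}\gamma_v&v<a,\\ \gamma_a-\sigma&v=a,\\ x\gamma_v&v>a,\end{cases}\qquad\text{where }\sigma=(x-1)P_a.\tag{4}$$
In particular $\rho'_v=x\rho_v$ for $v>a$.

*Case $a\ge1$.* Only $P_a,\dots,P_K$ change, so the new prices are regular. By (4), $\rho_{a-1}$ increases, $\rho_a$ strictly decreases, and $\rho_0,\dots,\rho_{a-2}$ stay the same. It remains to show $\rho'_{a-1}\le\rho'_a$.

Consider the state in Definition 2. By (N1) and Observation 9, some member of block $a$ has surplus at most $\rho'_a<\rho_a$, so it has lost surplus. Some member of block $a-1$ has surplus at least $\rho'_{a-1}$. Now (N2) gives the inequality.

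*Case $a=0$.* Since $\ell<K$, the price of $h$ stays one. Only the agents of group $0$ like the two goods of that group. So (N1) gives $2xP_0\le1+xP_1$, that is, $x\gamma_1\le1$. Hence $x\le2\le U$ and $xP_0<U^{\ell+2}\le U^{K+1}$.

On the agent side, (1) multiplies the prices of $c_1,\dots,c_\ell$ by $x$ and sets the price of $c_{\ell+1}$ to $\max(1,xP_0/U^{\ell+1})$. So the new prices are regular.

On the goods side we claim that $xP_0\le U^{\ell+1}$, which again gives regular prices. Otherwise the predecessors of $c_{\ell+1}$ spend their whole budget, which exceeds one, on $c_{\ell+1}\notin S$. But only agents in the blocks like goods in $S$, and their total budget exceeds the value of $S$ by exactly one. This contradicts (N1).

On both sides $0\le R'_0=1-x\gamma_1\le R_0$, and $\nu_0$ does not decrease. So the new prices are sorted.

Finally, if $a<K$, then $x/2\le x\gamma_K=\gamma'_K\le1$. ∎

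We call $a$ the *index* of the step. A step with $a\ge1$ moves the amount $\sigma$ from block $a$ to block $a-1$. Define the energy
$$E=\sum_{v=1}^K\frac{R_v^2}{\nu_v}.$$
At sorted prices, $0\le E\le\rho_K\le1/\nu_K$.

**Lemma 11.** *For a step as in Lemma 10, with $[\cdot]$ denoting an indicator,*
$$E'\le E+[a<K]\,\frac{5\ln x}{\nu_K}-[a\ge2]\,\frac{\sigma^2}{3}.$$

*Proof.* If $a<K$, then $x\le2$, and so $(x^2-1)E\le5\ln x/\nu_K$. For $a\le1$ we have $0\le R'_v\le xR_v$ for all $v\ge1$, and the claim follows.

For $a\ge2$, let $\tilde R$ be $R'$ with the transfer undone. That is,
$$\tilde R_{a-1}=R'_{a-1}-\sigma=R_{a-1},\qquad\tilde R_a=R'_a+\sigma=R_a-(x-1)\gamma_{a+1}\in[0,R_a].$$
The energy $\tilde E$ of $\tilde R$ is at most $x^2E$, and it equals $E$ if $a=K$. Since the new prices are sorted and $\nu_{a-1}=3$,
$$\tilde E-E'=2\sigma(\rho'_a-\rho'_{a-1})+\frac{\sigma^2}{\nu_a}+\frac{\sigma^2}{\nu_{a-1}}\ge\frac{\sigma^2}3.\qquad∎$$

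**Theorem 12.** *Let $k\ge16$ and $U\ge2$. On $J_{n,m}$, every non-crossing algorithm makes at least*
$$\frac{\nu K(K-1)^2\ln U}{264}=\Omega(\nu k^3\log U)$$
*steps before the total surplus falls below its initial value. Here $\nu=n$ on the agent side and $\nu=m$ on the goods side.*

*Proof.* Consider the steps up to and including the first one after which $P_0\ge U^K$. By Lemma 10 the prices stay sorted, so the total surplus stays one. If there is no such step, the total surplus never falls.

Let $\Lambda\ge K\ln U\ge1$ be the final value of $\ln P_0$. Let $M$ be the number of steps with index $a\ge2$. All sums of $\sigma$ and $\sigma^2$ below range over these steps.

Fix $v\in\{2,\dots,K\}$. The quantity $\ln\gamma_v$ starts at zero and never exceeds zero. By (4), the steps with index $0$ increase it by $\Lambda$ in total, and only steps with index $v$ decrease it. Such a step decreases it by at most $\sigma/\gamma'_v\le2\sigma$. So the steps with index $v$ move at least $\Lambda/2$ in total, and
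$$\sum\sigma\ge\frac{(K-1)\Lambda}{2}.\tag{5}$$

The factors $x$ of the steps with $a<K$ multiply to the final value of $P_{K-1}$. Since $P_v=2P_{v-1}-\gamma_v\le2P_{v-1}$, we have $\ln P_{K-1}\le\Lambda+K\ln2\le2\Lambda$. Summing Lemma 11 over all steps gives
$$\sum\sigma^2\le\frac{3(1+10\Lambda)}{\nu_K}\le\frac{66\Lambda}{\nu}.\tag{6}$$
By (5), (6) and the Cauchy-Schwarz inequality,
$$M\ge\frac{(\sum\sigma)^2}{\sum\sigma^2}\ge\frac{\nu(K-1)^2\Lambda}{264}.\qquad∎$$

By Theorems 8 and 12, the best non-crossing algorithm on either side takes $\Theta(\nu k^3\log U)$ steps in the worst case, provided that $k\ge16$ and $nmW\le U^{O(1)}$.

## 4 An instance on which the algorithm in [5] needs $\Omega(n^5\log U)$ iterations

The algorithm in [5] sorts the agents by decreasing surplus. It selects the shortest prefix after which the surplus drops by a factor greater than $1+1/n$, or all agents if there is no such drop. It raises the prices of their goods by a factor of at most $1+1/(Cn^3)$, where $C$ is a constant. It never passes a new equality edge.

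We follow the plan of [2]: several sets of agents with distinct surpluses drive up their prices one after another. In [2] the distinct surpluses are already present at unit prices, which requires large sets. We let the algorithm create the surpluses in a preliminary stage, so that sets of two agents suffice.

**The Instance $J'_n$:** Let $n=6K$ with $K\ge2$, and let $U\ge n$. For each $i\in\{1,\dots,K\}$ there are six agents.

- *Source $i$* has four agents, each owning one *dummy* good. They have utility $5K+1-i$ for a good $h_i$, and utility $4K$ for each of their four dummy goods.
- *Pair $i$* has agents $e_i$ and $a_i$. Agent $e_i$ owns $h_i$ and has utility $1$ for a good $g_i$. Agent $a_i$ owns $g_i$ and has utility $U$ for it. For $i\ge2$, agent $a_i$ has utility $1$ for $g_{i-1}$. Agent $a_1$ has utility $1$ for every dummy good.

All other utilities are zero. The arcs from agents to the owners of the goods they like lead from source $i$ through $e_i,a_i,a_{i-1},\dots,a_1$ to all source agents. So the market is irreducible. Put
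$$\pi_i=\frac{5K+1-i}{4K}\in\Bigl(1,\frac54\Bigr].$$
For $i<K$ we have $\pi_i/\pi_{i+1}=1+1/(5K-i)>1+1/n$.

**Observation 13.** *Until $p(h_i)=\pi_i$ for all $i$, the algorithm raises only the goods $h_i$, and it never raises $h_i$ above $\pi_i$.*

*Proof.* Suppose this has held so far. Each pair $i$ forms a component of the equality network with $g_i$, and both its agents have surplus $p(h_i)/2\le5/8$.

A source with $p(h_i)=\pi_i$ has equality edges to its dummy goods and has no surplus. A source with $p(h_i)<\pi_i$ demands only $h_i$, and each of its agents has surplus $1-p(h_i)/4\ge11/16$.

Since $(11/16)/(5/8)>1+1/n$, only sources of the second kind are selected. A new equality edge stops the price of $h_i$ at $\pi_i$. ∎

After this stage, say that the algorithm is in *round $i$* if
$$p(g_j)=U^j\ \ (j<i),\qquad 1\le p(g_i)<U^i,\qquad p(g_j)=1\ \ (j>i),$$
each $h_j$ costs $\pi_j$, and the dummy goods cost one.

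**Observation 14.** *In round $i$ the algorithm raises only $g_i$, and it does so until $p(g_i)=U^i$.*

*Proof.* Each pair $j\ge i$ forms a component with $g_j$, and both its agents have surplus $\pi_j/2$.

All other agents can spend their whole budgets at the same time. For $j<i$, let $F_j=\pi_j+\dots+\pi_{i-1}\le5K/4\le U$. Agent $e_j$ pays $\pi_j$ for $g_j$. Agent $a_j$ pays $U^j-F_j$ for $g_j$, and it pays $F_j$ for $g_{j-1}$, or for dummy goods if $j=1$. Every source $l$ pays $\pi_l$ for $h_l$ and $4-\pi_l$ for its own dummy goods. This leaves dummy goods of value $\sum_l\pi_l\ge F_1$ for $a_1$. These payments use equality edges, and each $g_j$ with $j<i$ receives exactly $U^j$.

The positive surpluses in a balanced flow are therefore $\pi_i/2>\dots>\pi_K/2$, with consecutive ratios above $1+1/n$. So pair $i$ alone is selected. Its first new equality edge appears at $p(g_i)=U^i$. ∎

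**Theorem 15.** *For $n=6K\ge12$ and $U\ge n$, the algorithm in [5] takes $\Omega(n^5\log U)$ iterations on $J'_n$.*

*Proof.* The total surplus is at least one until round $K$ ends, so the main loop cannot stop earlier. Round $i$ raises one price from $1$ to $U^i$, by a factor of at most $1+1/(Cn^3)$ per iteration. The number of iterations is therefore at least
$$\sum_{i=1}^KCn^3\,i\ln U=\Omega(n^5\log U).\qquad∎$$

This matches the upper bound of [5]. It also shows that the algorithms in [5] and [4] are separated by the full factor $n$ between their upper bounds.
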